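# Variable screening in multivariate nonlinear regression with elliptically contoured covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fast screening methods for nonlinear regression assume that relevant predictors leave a marginal trace in the response. With normal covariates this can fail. We determine exactly which normal scale mixtures make the assumption unnecessary. Let $\mathcal V$ be the support of the mixing variable. Suppose that $\sum_{v\in\mathcal V}1/v=\infty$, as for every multivariate $t$ distribution. Then a marginal signal exists in every multi-index model with additive errors and a Lipschitz or pseudo-Lipschitz link. With $p$ covariates, $p_0$ of them relevant, and $q$ responses, a forward procedure recovers the index space from order $p_0^2\log(pq)$ observations, in time linear in $p$. It has the sure screening property under a lower bound on the nonzero coefficients. Without sparsity, order $p+\log q$ observations suffice. If the sum converges, then for two-index models no polynomial in $p_0$ suffices for efficient statistical query algorithms.

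**KEYWORDS** Elliptically contoured distribution; forward regression; multi-index model; statistical query; sure screening

## 1. Introduction

Studies in genomics and imaging often relate several responses to far more covariates than there are subjects. The usual first step is to discard most covariates, either by marginal correlation (Fan & Lv, 2008) or by forward regression (Wang, 2009). Bizuayehu et al. (2022) carried both approaches over to the multivariate linear model and allowed elliptically contoured covariates with exponential moments. They closed by asking about nonlinear models and about responses with different relevant predictors.

For nonlinear models, the main difficulty is that the relevant predictors may be invisible one at a time. Model-free methods exclude this by assumption. Marginal methods require a minimal marginal signal (Zhu et al., 2011), and forward methods require that some remaining predictor be detectable at every step (Azadkia & Chatterjee, 2021; Jiang & Liu, 2014; Yu et al., 2016). A search over subsets avoids such assumptions, at a cost of order $p^{p_0}$ (Comminges & Dalalyan, 2012).

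With normal covariates the difficulty is real. In the statistical query and low-degree models of computation, efficient estimation of a multi-index model takes about $p^{\max(1,k^*/2)}$ observations. Here $k^*$ is the generative (leap) exponent of the link, and it can be arbitrarily large for smooth links (Damian et al., 2024, 2025). Sparse single-index models show a similar hierarchy (Chen et al., 2025). The bound $k^*\le2$ is known for special classes, such as polynomials and piecewise linear functions (Chen & Meka, 2020; Damian et al., 2025).

Two lines of work go beyond the centred normal design. Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) treat spherical covariates and show that the norm of the covariate vector is useful. Their bounds involve harmonic coefficients that must be evaluated for each link. The second line varies the design. Sparse Boolean functions are easy under a random bias (Kalai et al., 2009) or given several biased distributions (Arpe & Mossel, 2010). Cornacchia et al. (2025) used analyticity to show that a random shift makes Lipschitz single-index models easy, and left general multi-index models open.

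We show that for most familiar non-normal elliptical distributions, the hierarchy collapses for all links at once, with no perturbation of the design. Section 3 gives a necessary and sufficient condition on the radial law for a marginal signal always to exist. Section 4 turns this signal into a fast procedure for an unknown link and scatter matrix, with no moment condition on covariates or errors. Section 5 gives computational lower bounds on both sides of the condition. Examples and conclusions are in Sections 6 and 7, and all proofs are in the Appendix.

## 2. Notation and assumptions

Let $\mathbf y=(y_1,\ldots,y_q)^\top$ be the response and $\mathbf x=(x_1,\ldots,x_p)^\top$ the covariates. We observe $n$ independent copies of $(\mathbf y,\mathbf x)$ from

$$\mathbf y=f(B^\top\mathbf x)+\boldsymbol\varepsilon,\qquad \mathbf x=\sqrt V\,\mathbf w,\qquad \mathbf w\sim N(\mathbf 0,\Sigma),\qquad V\sim\mu. \tag{1}$$

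Here $\mathbf w$, $V$ and $\boldsymbol\varepsilon$ are independent, $\mu$ is a law on $(0,\infty)$, $B$ is $p\times r$ with $1\le r\le r_0$, and $f=(f_1,\ldots,f_q)^\top$. These covariate laws are exactly the elliptical families that are consistent across all dimensions (Kano, 1994). We normalize so that $\operatorname{tr}\Sigma=p$ and $B^\top\Sigma B=I_r$.

Let $S$ be the set of nonzero rows of $B$, let $p_0=|S|$, and let $\beta_{\min}$ be the smallest norm of these rows. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Let $\mathcal V$ be the support of $\mu$ in $(0,\infty)$. The central condition is

$$\sum_{v\in\mathcal V}\frac1v=\infty, \tag{2}$$

where the sum is the supremum of its finite subsums. It holds whenever $\mathcal V$ has a finite accumulation point, and in particular whenever $\mu$ is not discrete.

Fix an integer $L\ge1$.

**Assumption 2.1:** The eigenvalues of $\Sigma$ lie in $[1/L,L]$.

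**Assumption 2.2:** (i) For all $j$ and $\mathbf u,\mathbf u'\in\mathbb R^r$,
$$|f_j(\mathbf u)-f_j(\mathbf u')|\le L(1+\|\mathbf u\|+\|\mathbf u'\|)^L\|\mathbf u-\mathbf u'\|.$$
(ii) For each unit vector $\mathbf e\in\mathbb R^r$ there are $j$ and $\mathbf u,\mathbf u'$ of norm at most $L$ such that $\mathbf u-\mathbf u'$ is parallel to $\mathbf e$ and $|f_j(\mathbf u)-f_j(\mathbf u')|\ge1/L$.

**Assumption 2.3:** $|\mathrm E\exp(\mathrm it\varepsilon_j)|\ge1/2$ for all $j$ and $|t|\le1/L$.

Assumption 2.2(i) covers Lipschitz functions and polynomials. Assumption 2.2(ii) only says that no index is redundant. By compactness of the sphere, a fixed continuous $f$ satisfies it for large $L$ unless $f$ is constant along some direction. Every fixed error law satisfies Assumption 2.3 for large $L$. The errors may be arbitrarily dependent across responses, and different responses may depend on different predictors.

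Unless stated otherwise, a *constant* is a positive number depending only on $(\mu,L,r_0)$.

## 3. Marginal signal

Suppose that $\ell\ge0$ linear combinations $A^\top\mathbf x$ have been selected, where $A$ is $p\times\ell$. The residual of $\mathbf w$ on $A^\top\mathbf w$ is
$$\widetilde{\mathbf w}=Q^\top\mathbf w,\qquad Q=I_p-A(A^\top\Sigma A)^{-1}A^\top\Sigma .$$

Bizuayehu et al. (2022) score a predictor by its correlation with linear combinations of the responses. We instead relate its squared residual to features of $(\mathbf y,A^\top\mathbf x,V)$. Let $\Lambda(a)=\max(0,1-|a|)$. For a positive integer $R$ and $\mathbf c\in\{-R^2,\ldots,R^2\}^{\ell+1}$, put
$$h_{\mathbf c}(\boldsymbol\xi,v)=\Lambda(R\log v-c_0)\prod_{i=1}^{\ell}\Lambda(R\xi_i-c_i).$$
The features of resolution $R$ are $\cos(ty_j)h_{\mathbf c}(\boldsymbol\xi,v)$ and $\sin(ty_j)h_{\mathbf c}(\boldsymbol\xi,v)$, for $j\le q$ and $t\in\{1/R,2/R,\ldots,1\}$. Let $\Psi_\ell(R)$ contain all features of resolution at most $R$. Writing $\psi$ also for $\psi(\mathbf y,A^\top\mathbf x,V)$, define

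$$G_\psi=\mathrm E\{(\psi-\mathrm E\psi)\widetilde{\mathbf w}\widetilde{\mathbf w}^\top\}. \tag{3}$$

The $k$th diagonal entry of $G_\psi$ is $\operatorname{cov}(\psi,\widetilde w_k^2)$.

**Theorem 3.1:** *Suppose that* (2) *and Assumptions* 2.1–2.3 *hold. There are constants $R_0$ and $\eta$ such that, for every $\ell<r$ and every $A$ with $\|A^\top\Sigma A-I_\ell\|\le1/2$, some $\psi\in\Psi_\ell(R_0)$ satisfies*
$$\sum_{k\in S}|\operatorname{cov}(\psi,\widetilde w_k^2)|\ge\eta .$$

Thus detectability at every forward step follows from the design, uniformly in $f$, $B$, $\Sigma$, $p$ and $q$. In the terms of Damian et al. (2025), the generative leap exponent is at most two once $V$ is appended to the response.

The idea is as follows. If $V$ is tiny, continuity allows the regression function to move only when the standardized residuals are very large, and this produces a positive covariance. That step adapts the filtering idea of Chen and Meka (2020). The design may never produce such small values of $V$. However, the covariance is analytic in $V$, and (2) prevents it from vanishing on $\mathcal V$, as in the classical proof of the Müntz–Szász theorem (Rudin, 1987, Chapter 15).

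Condition (2) cannot be weakened. Let $\boldsymbol\zeta\sim N(\mathbf 0,I_2)$. Call $f:\mathbb R^2\to[0,1]$ *hidden to order $\kappa$* if
$$\operatorname{cov}[\phi\{f(\sqrt v\boldsymbol\zeta)\},g(\boldsymbol\zeta)]=0$$
for all $v\in\mathcal V$, all bounded measurable $\phi$ and all polynomials $g$ of degree at most $\kappa$.

**Theorem 3.2:** *If* (2) *fails, then for every $\kappa$ there is a link that satisfies Assumption* 2.2 *for some $L$ and is hidden to order $\kappa$.*

For such a link with $\kappa\ge2$, the matrix $G_\psi$ vanishes at $\ell=0$ for every bounded function $\psi$ of $(y,V)$.

## 4. Radial forward regression

The scale $V$ is unobserved, but the many covariates estimate it well. For each observation put $\widehat V=\|\mathbf x\|^2/p$ and $\widehat{\mathbf w}=\mathbf x/\widehat V^{1/2}$.

The radial forward regression (RFR) takes as inputs $L$, $r_0$, a resolution $R$, a threshold $\tau$ and a model size $s$ with $p_0\le s\le p$. Let $m=\min\{p,(16L^4+1)s\}$. Let $\mathrm H_m$ keep the $m$ entries of a vector that are largest in absolute value and set the others to zero.

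Split the sample into $r_0$ batches of size $\lfloor n/r_0\rfloor$, and start with $A$ empty. At stage $\ell=0,\ldots,r_0-1$, let $\mathbb E_n$ be the average over batch $\ell+1$. Put $\widehat\Sigma=\mathbb E_n\widehat{\mathbf w}\widehat{\mathbf w}^\top$ and $\widehat\psi=\psi(\mathbf y,A^\top\mathbf x,\widehat V)$. Define $\widehat Q$ as $Q$ with $\widehat\Sigma$ in place of $\Sigma$, and let
$$\widehat G_\psi=\widehat Q^\top\,\mathbb E_n\{(\widehat\psi-\mathbb E_n\widehat\psi)\widehat{\mathbf w}\widehat{\mathbf w}^\top\}\,\widehat Q .$$
Each stage has three steps.

(i) For each $\psi\in\Psi_\ell(R)$, let $\mathcal D_\psi$ index the $s$ diagonal entries of $\widehat G_\psi$ that are largest in absolute value.

(ii) Maximize $|\mathbf u^\top\widehat G_\psi\mathbf u|$ over $\psi$ and unit vectors $\mathbf u$ supported on $\mathcal D_\psi$. Stop if the maximum is below $\tau$.

(iii) For the maximizing pair, start from $\widehat{\mathbf b}=\mathbf 0$ and repeat
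$$\widehat{\mathbf b}\leftarrow \mathrm H_m\{\widehat{\mathbf b}+L^{-1}(\widehat G_\psi\mathbf u-\widehat\Sigma\widehat{\mathbf b})\}$$
$\lceil L^2\log n\rceil$ times. Append the column $\widehat{\mathbf b}/(\widehat{\mathbf b}^\top\widehat\Sigma\widehat{\mathbf b})^{1/2}$ to $A$.

Let $\widehat B$ be the final $A$, and let $\widehat S$ index its $s$ rows of largest norm.

The individual steps are familiar. They are diagonal screening (Johnstone & Lu, 2009), principal Hessian directions (Li, 1992) and iterative hard thresholding (Blumensath & Davies, 2009; Jain et al., 2014). Conditioning on earlier directions follows Chen and Meka (2020) and Damian et al. (2025). Define
$$\delta_k=\Big\{\frac{k\log(ep/k)+\log q}{n}\Big\}^{1/2}+p^{-1/2}.$$

**Theorem 4.1:** *Suppose that* (2) *and Assumptions* 2.1–2.3 *hold. Fix $R\ge R_0$ and $0<\tau\le\eta/(4r_0)$. There are $c,C>0$, depending only on $(\mu,L,r_0,R,\tau)$, with the following property. Assume either*

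(a) $s\delta_1\le c$, *or*

(b) $s=p$ *and* $\delta_p\le c$.

*Then, with probability at least $1-1/p$, the matrix $\widehat B$ has exactly $r$ columns and*
$$\|\widehat B-BO\|\le C\delta_s\quad\text{for some orthogonal }O. \tag{4}$$
*If also $\beta_{\min}>2C\delta_s$, then on the same event the $p_0$ largest rows of $\widehat B$ are exactly those in $S$, so that $S\subset\widehat S$. In case* (a) *the cost is $O\{np(q+\log n)\}$ operations.*

For $p\ge n$, case (a) asks for $n$ of order $s^2\log(pq)$. For bounded $q$, the rate in (4) is then the usual rate of sparse linear regression. Case (b) shows that, without sparsity and for large $p$, order $p+\log q$ observations give any fixed accuracy in polynomial time.

For comparison, suppose that $p\ge n$, $\log(pq)=O(n^\xi)$, $s=O(n^{\xi_0})$ and $\beta_{\min}^{-1}=O(n^{\xi_{\min}})$. Then $\mathrm P(S\subset\widehat S)\to1$ provided that
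$$\xi+2\xi_0<1\quad\text{and}\quad\xi+\xi_0+2\xi_{\min}<1 .$$
Bizuayehu et al. (2022) assume $\xi+6\xi_0+12\xi_{\min}<1$ for the linear model.

## 5. Computational lower bounds

We use the statistical query model (Feldman et al., 2017; Kearns, 1998). An algorithm adaptively chooses functions $h$ with $\mathrm E\sup_y h(\mathbf x,y)^2\le1$. For each, it receives a number within a tolerance $\theta$ of $\mathrm Eh(\mathbf x,y)$. The number of queries stands for running time, and $\theta^{-2}$ for sample size.

**Theorem 5.1:** *Let $q=1$, $r=2$, $\Sigma=I_p$ and $\varepsilon\sim N(0,1)$, and let $f$ be known and hidden to order $\kappa$. Let $p_0$ be even, $m$ an integer with $1\le m\le p_0/2$, and $\theta\ge2(2m/p_0)^{(\kappa+1)/2}$.*

*Consider a possibly randomized algorithm that makes at most $K$ queries and returns a set of at most $p/(4p_0^2)$ predictors. Suppose this set contains $S$ with probability at least $1/2$, for all admissible answers and every $B$ with $p_0$ nonzero rows of norm $(2/p_0)^{1/2}$. Then*
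$$K\ge\frac{\theta^2}{16}\Big(\frac p{p_0^2}\Big)^m .$$

Let $p\ge p_0^4$ and $p_0\to\infty$. There are two consequences.

First, the even link $\min(1,\|\mathbf u\|)$ is hidden to order one for every $\mu$. Hence $\theta^{-2}=o(p_0^2)$ forces $K$ to grow faster than every power of $p$. In this sense the exponent 2 in Theorem 4.1(a) is optimal.

Second, suppose that (2) fails, and fix any $a>0$. Take $m=\lceil p_0^{1/2}\rceil$, and take $\kappa$ large in Theorem 3.2. This gives one link for which tolerance $p_0^{-a}$ still requires $p^{\sqrt{p_0}/3}$ queries for large $p_0$.

Under (2), by contrast, RFR can be run by querying the entries of its moment matrices. All vectors involved have $O(s)$ nonzero entries, so Lemma A.1 below holds with $s\theta+p^{-1/2}$ in place of $\delta_k$. Polynomially many queries with tolerance a small multiple of $p_0^{-2}$ therefore suffice. Consequently, *in the statistical query model, one polynomial bound on the cost of sure screening holds for all links if and only if* (2) *holds.*

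## 6. Examples

### 6.1. Designs

Condition (2) holds for the multivariate $t$ with any degrees of freedom, including the Cauchy. It also holds for the multivariate Laplace and the non-normal elliptical stable laws. It fails for the normal and for finite scale mixtures such as the contaminated normal. Among discrete laws, it holds for $\mathcal V=\{1,2,3,\ldots\}$ and fails for $\mathcal V=\{1,4,9,\ldots\}$.

### 6.2. Links

Let $\Sigma=I_p$, fix $r\ge3$, let $\Phi$ be the standard normal distribution function, and take
$$y=\cos[2\pi\{\Phi(x_1)+\cdots+\Phi(x_r)\}]+\varepsilon .$$
With normal covariates, $y$ is independent of every set of $r-1$ predictors. With multivariate $t$ covariates, RFR finds all $r$ predictors from $O(\log p)$ observations, in time $p$ times a polylogarithmic factor.

Neither continuity nor the additive error structure can simply be dropped. Consider $y=\operatorname{sign}(x_1\cdots x_r)+\varepsilon$, or a response $y\in\{-1,1\}$ with conditional mean $\prod_{k\le r}\tanh x_k$. Under every $\mu$, such a $y$ is independent of $V$ and any $r-1$ predictors jointly, by the sign symmetry of an omitted relevant predictor.

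## 7. Conclusion

Elliptical covariates are usually treated as a technical relaxation of normal ones. For nonlinear models they change what can be computed, and (2) is the exact boundary among normal scale mixtures.

The results have three limitations. The number of indices is bounded. The constants are very large and deteriorate as $\mu$ approaches a point mass, and we make no claim about performance at moderate sample sizes. Finally, the lower bounds concern statistical query algorithms only. Sharp constants for the multivariate $t$ would be the natural next step.

## Appendix

Write $\mathbf w=\Sigma^{1/2}\mathbf z$ with $\mathbf z\sim N(\mathbf 0,I_p)$, and put
$$U=\Sigma^{1/2}B,\qquad W=\Sigma^{1/2}A,\qquad \Pi=I_p-W(W^\top W)^{-1}W^\top .$$
Then $U^\top U=I_r$ and $\widetilde{\mathbf w}=\Sigma^{1/2}\Pi\mathbf z$, so that
$$G_\psi=\Sigma^{1/2}H_\psi\Sigma^{1/2},\qquad H_\psi=\mathrm E\{\psi\,\Pi(\mathbf z\mathbf z^\top-I_p)\Pi\},\qquad\|H_\psi\|\le2. \tag{A1}$$
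The letter $C$ denotes a constant whose value may change between occurrences.

### A.1 Proof of Theorem 3.1

**Step 1: Reduction to bounded dimension.** Since $\ell<r$, there is a unit vector $\mathbf e$ with $W^\top U\mathbf e=\mathbf 0$. Hence $\Pi U\neq0$. Let the $d$ columns of $\Gamma$ be an orthonormal basis of the range of $\Pi U$, where $1\le d\le r_0$. Then
$$U^\top=MW^\top+N\Gamma^\top,\qquad M=U^\top W(W^\top W)^{-1},\qquad N=U^\top\Gamma, \tag{A2}$$
with $\|M\|,\|W\|\le2$ and $\|N\|\le1$.

Put $\boldsymbol\xi=A^\top\mathbf x$ and $\boldsymbol\zeta=\Gamma^\top\mathbf z$. Then $\boldsymbol\zeta\sim N(\mathbf 0,I_d)$ is independent of $(\boldsymbol\xi,V)$, and $B^\top\mathbf x=M\boldsymbol\xi+\sqrt VN\boldsymbol\zeta$. The centred vector $\Pi\mathbf z-\Gamma\boldsymbol\zeta$ is independent of $(\mathbf y,\boldsymbol\xi,V,\boldsymbol\zeta)$. Therefore $H_\psi=\Gamma\,\mathrm E\{\psi(\boldsymbol\zeta\boldsymbol\zeta^\top-I_d)\}\Gamma^\top$, and $G_\psi$ has rank at most $r_0$.

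Let $T$ and $B_S$ consist of the rows of $\Sigma^{1/2}\Gamma$ and $B$ indexed by $S$. Then
$$\sum_{k\in S}(G_\psi)_{kk}=\mathrm E\{\psi g(\boldsymbol\zeta)\},\qquad g(\boldsymbol\zeta)=\|T\boldsymbol\zeta\|^2-\operatorname{tr}(T^\top T). \tag{A3}$$
We have $\operatorname{tr}(T^\top T)\le Lr_0$, $N=B_S^\top T$ and $\|B\|^2\le L$. Thus
$$g\ge-Lr_0,\qquad\text{and}\qquad g(\boldsymbol\zeta)<1\ \Longrightarrow\ \|N\boldsymbol\zeta\|^2\le L(1+Lr_0). \tag{A4}$$

Take $j,\mathbf u,\mathbf u'$ from Assumption 2.2(ii) for the vector $\mathbf e$. Moving a constant into $\varepsilon_j$, we may assume $f_j(\mathbf 0)=0$. Define
$$D(t,\boldsymbol\xi,v)=\mathrm E_{\boldsymbol\zeta}\big[\exp\{\mathrm itf_j(M\boldsymbol\xi+\sqrt vN\boldsymbol\zeta)\}\,g(\boldsymbol\zeta)\big].$$

**Step 2: A signal at a small scale.** Let $\boldsymbol\xi^*=W^\top U\mathbf u=W^\top U\mathbf u'$, so that $\|\boldsymbol\xi^*\|\le2L$. For $\mathbf a\in\mathbb R^d$ put
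$$\Delta(\mathbf a)=f_j(M\boldsymbol\xi^*+N\mathbf a)-f_j(M\boldsymbol\xi^*).$$
By (A2), $\mathbf u=M\boldsymbol\xi^*+N\Gamma^\top U\mathbf u$, and likewise for $\mathbf u'$. With $\alpha=1/(4L)$, there is thus a point $\mathbf a^*$ with $\|\mathbf a^*\|\le L$ and $|\Delta(\mathbf a^*)|\ge2\alpha$. Assumption 2.2(i) gives a ball $\mathcal B$ of constant radius about $\mathbf a^*$ on which $\alpha\le|\Delta|\le C_1$.

By (A4) and Assumption 2.2(i), every sufficiently small constant $v_0\le1$ satisfies
$$g(\boldsymbol\zeta)<1\ \Longrightarrow\ |\Delta(\sqrt{v_0}\boldsymbol\zeta)|\le\alpha/4 .$$
Fix such a $v_0$, chosen in $\mathcal V$ if $\inf\mathcal V=0$ and below $\inf\mathcal V$ otherwise. On the event $\sqrt{v_0}\boldsymbol\zeta\in\mathcal B$ we then have $g(\boldsymbol\zeta)\ge1$. This event has probability at least a constant $\pi_0$.

Choose an integer $J$ with $4^J\pi_0\ge2Lr_0$, and let $\omega=\min\{1/C_1,1/(2JL)\}$. Using $|\sin a|\le|a|$ in general and $|\sin a|\ge|a|/2$ for $|a|\le1$, we obtain
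$$\mathrm E\big[\sin^{2J}\{\omega\Delta(\sqrt{v_0}\boldsymbol\zeta)\}g(\boldsymbol\zeta)\big]\ge\pi_0\Big(\frac{\omega\alpha}2\Big)^{2J}-Lr_0\Big(\frac{\omega\alpha}4\Big)^{2J}\ge\frac{\pi_0}2\Big(\frac{\omega\alpha}2\Big)^{2J}=:\eta_0 .$$
Now $\sin^{2J}a$ is a combination of the functions $\exp(2\mathrm ila)$, $|l|\le J$, whose coefficients have absolute sum one. The term $l=0$ contributes nothing because $\mathrm Eg=0$, and the terms $\pm l$ are conjugate. Hence some $t^*\in[2\omega,1/L]$ satisfies
$$|D(t^*,\boldsymbol\xi^*,v_0)|\ge\eta_0. \tag{A5}$$

**Step 3: Transfer to the support of $\mu$.** We claim that
$$|D(t^*,\boldsymbol\xi^*,v^*)|\ge\eta_1 \tag{A6}$$
for a constant $\eta_1$ and some $v^*$ in a finite subset of $\mathcal V$ that depends only on $(\mu,L,r_0)$. If $v_0\in\mathcal V$, this is (A5). So assume $v_0<\inf\mathcal V$.

The formula
$$D(t^*,\boldsymbol\xi^*,v)=(2\pi v)^{-d/2}\int e^{\mathrm it^*f_j(M\boldsymbol\xi^*+N\mathbf a)}\Big\{\frac{\|T\mathbf a\|^2}v-\operatorname{tr}(T^\top T)\Big\}e^{-\|\mathbf a\|^2/(2v)}\,\mathrm d\mathbf a$$
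extends $D$ analytically to $\operatorname{Re}v>0$. Since $\operatorname{Re}(1/v)=\operatorname{Re}v/|v|^2$, taking absolute values gives $|D|\le2Lr_0(|v|/\operatorname{Re}v)^{r_0+1}$. Thus $F(v)=v^{-r_0-1}D(t^*,\boldsymbol\xi^*,v)$ is bounded by a constant $C_2$ on $\operatorname{Re}v\ge v_0/2$, and $|F(v_0)|\ge\eta_0$.

By (2), we can fix distinct $v_1,\ldots,v_I\in\mathcal V$ with $\prod_i(1-v_0/v_i)\le\eta_0/(2C_2)$. The function
$$b(v)=\prod_{i=1}^I\frac{v_i-v}{v_i+v-v_0}$$
has modulus one on the line $\operatorname{Re}v=v_0/2$ and at infinity, and $b(v_0)=\prod_i(1-v_0/v_i)$.

Apply the residue theorem on the half-plane $\operatorname{Re}v\ge v_0/2$ to
$$\frac{v_0F(v)}{b(v)\,v(v-v_0)},$$
which is $O(|v|^{-2})$ there. At $v=v_0/2+\mathrm ia$ its modulus is at most $C_2v_0/(v_0^2/4+a^2)$, which integrates to $2\pi C_2$. Hence
$$\Big|\frac{F(v_0)}{b(v_0)}+\sum_{i=1}^I\gamma_iF(v_i)\Big|\le C_2,$$
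where the $\gamma_i$ depend only on $v_0,\ldots,v_I$. The first term has modulus at least $2C_2$. So $\max_i|F(v_i)|\ge C_2/\sum_i|\gamma_i|$, which proves (A6).

**Step 4: Choice of the feature.** By Assumption 2.2(i), $D$ is $C$-Lipschitz in $(t,\boldsymbol\xi,\log v)$ within unit distance of $(t^*,\boldsymbol\xi^*,\log v^*)$. Let $R_0$ be a large integer constant. Put $t=\lfloor R_0t^*\rfloor/R_0\in(0,1/L]$, and let $\mathbf c$ be an integer vector nearest to $R_0(\log v^*,\boldsymbol\xi^*)$. Then $\mathbf c$ is admissible at resolution $R_0$, and on the support of $h_{\mathbf c}$,
$$|D(t,\boldsymbol\xi,v)-D(t^*,\boldsymbol\xi^*,v^*)|\le\eta_1/2 .$$
By independence and Assumption 2.3,
$$\big|\mathrm E\{e^{\mathrm ity_j}h_{\mathbf c}\,g(\boldsymbol\zeta)\}\big|=|\mathrm Ee^{\mathrm it\varepsilon_j}|\,\big|\mathrm E\{h_{\mathbf c}D(t,\boldsymbol\xi,V)\}\big|\ge\frac{\eta_1}4\,\mathrm Eh_{\mathbf c}. \tag{A7}$$

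We have $h_{\mathbf c}\ge4^{-r_0}$ when $(\log V,\boldsymbol\xi)$ lies in the cube of half-width $1/(4R_0)$ about $(\log v^*,\boldsymbol\xi^*)$. This event has probability at least a constant. Indeed, $v^*$ lies in a fixed finite subset of the support of $\mu$, $\|\boldsymbol\xi^*\|\le2L$, and given $V$ the vector $\boldsymbol\xi$ is centred normal with covariance between $VI_\ell/2$ and $3VI_\ell/2$. Taking the real or imaginary part in (A7) and using (A3) completes the proof. ∎

### A.2 Proof of Theorem 3.2

We may assume $\kappa\ge2$. We prescribe the law of $f$ on each circle about the origin, so that the concentration forced by continuity on small circles is cancelled on larger ones. Write $\mathcal L$ for the Laplace transform and $*$ for convolution on $[0,\infty)$.

**Step 1: A cancelling kernel.** List the numbers $1/(2v)$, $v\in\mathcal V$, each $\kappa+1$ times, as $\lambda_1,\lambda_2,\ldots$. Their sum is finite, so
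$$b(\lambda)=\prod_i\frac{\lambda-\lambda_i}{\lambda+\lambda_i}$$
is analytic and bounded by one on $\operatorname{Re}\lambda>0$. It is also analytic at infinity, with value one.

Expand $b-1$ and $1/b-1$ in powers of $1/\lambda$, and replace each $\lambda^{-l-1}$ by $t^l/l!$. This gives real entire functions $g_1,g_2$ of exponential type with $b=1+\mathcal Lg_1$ and $1/b=1+\mathcal Lg_2$ for large $\lambda$. Consequently $g_1+g_2+g_1*g_2=0$.

For $l=0,1,2$, the transform of $g_1^{(l)}$ is $\lambda^l(b-1)$ minus a polynomial. It is analytic and $O\{1/(1+|\lambda|)\}$ on $\operatorname{Re}\lambda>0$, so it lies in the Hardy space $H^2$ of that half-plane. By the Paley–Wiener theorem (Rudin, 1987, Theorem 19.2), every such function is the transform of an element of $L^2(0,\infty)$. By uniqueness of the transform, $g_1,g_1',g_1''\in L^2(0,\infty)$. Hence $g_1$ and $g_1'$ are bounded on $[0,\infty)$.

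Let $g_3$ be smooth, of bounded support and equal to $g_2$ on $[0,1]$. Put $\rho=g_1+g_3+g_1*g_3$, extended by zero to negative arguments. Then $\rho$ is bounded and Lipschitz, and vanishes on $(-\infty,1]$. Moreover,
$$1+\mathcal L\rho=b\,(1+\mathcal Lg_3)\qquad\text{on }\operatorname{Re}\lambda>0. \tag{A8}$$

**Step 2: The laws on circles.** Choose $t_0\in(0,1]$ with $3t_0\sup|\rho|\le1/2$. For $a\in[0,1]$, let
$$\gamma_t(a)=(t_0/t)^{1/2}\,1\{a\le(t/t_0)^{1/2}\}-1\qquad(0<t\le t_0),$$
and let $\gamma_t=0$ for $t>t_0$. Then $\int_0^1\gamma_t(a)\,\mathrm da=0$ and $\int_0^\infty|\gamma_t(a)|\,\mathrm dt\le3t_0$. Define
$$\nu_t(a)=1+\gamma_t(a)+\int_0^{t_0}\rho(t-t')\gamma_{t'}(a)\,\mathrm dt'.$$

For $t\le t_0$, this is the uniform density on $[0,(t/t_0)^{1/2}]$. For $t\ge t_0$, it is a density on $[0,1]$ with values in $[1/2,3/2]$, and it is Lipschitz in $t$ uniformly in $a$. The transform of $\nu_t(a)-1$ in $t$ is $(1+\mathcal L\rho)\mathcal L\gamma$. By (A8) it has a zero of order at least $\kappa+1$ at each $1/(2v)$. Therefore
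$$\int_0^\infty t^l\{\nu_t(a)-1\}e^{-t/(2v)}\,\mathrm dt=0\qquad(v\in\mathcal V,\ 0\le l\le\kappa). \tag{A9}$$

**Step 3: The link.** Let $\mathsf Q_t$ be the quantile function of $\nu_t$. Identify $\mathbb R^2$ with $\mathbb C$, set $f(0)=0$, and put
$$f(u)=\mathsf Q_{|u|^2}\big[\pi^{-1}\arccos\cos\{(\kappa+1)\arg u\}\big].$$
On the disc $|u|^2\le t_0$, this is $|u|$ times a Lipschitz function of the angle, so it is Lipschitz. For $t\ge t_0$, the map $(t,a)\mapsto\mathsf Q_t(a)$ is Lipschitz. Thus Assumption 2.2(i) holds.

The function $f$ is invariant under rotation by $2\pi/(\kappa+1)$. If it were constant along one direction, it would be constant along two linearly independent directions and hence constant, which it is not. Thus Assumption 2.2(ii) holds for large $L$.

It remains to consider the monomials $\zeta^l\bar\zeta^{l'}$ with $l+l'\le\kappa$. If $l\ne l'$, the rotation preserves $f$ and the law of $\zeta$, and multiplies the monomial by a number other than one. So its covariance with $\phi\{f(\sqrt v\zeta)\}$ is zero.

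If $l=l'$, note that $t=v|\zeta|^2$ is exponential with rate $1/(2v)$, and that $f(\sqrt v\zeta)$ has density $\nu_t$ given $t$. By (A9),
$$\mathrm E\big[\phi\{f(\sqrt v\zeta)\}|\zeta|^{2l}\big]=\mathrm E|\zeta|^{2l}\int_0^1\phi(a)\,\mathrm da .$$
This includes $l=0$, so the covariance is again zero. ∎

### A.3 Lemmas used to prove Theorem 4.1

In A.3 and A.4, constants may also depend on $R$ and $\tau$. In the lemmas, $A$ is fixed, with $\ell\le r_0$ columns and $\|A^\top\Sigma A-I_\ell\|\le1/2$.

Call a subspace *$k$-admissible* if it is spanned by the columns of $A$ and $k$ coordinate vectors. For a $p\times p$ matrix $Z$, let $\|Z\|_{[k]}$ be the supremum of $|\mathbf u^\top Z\mathbf u'|$ over unit vectors $\mathbf u,\mathbf u'$, each lying in some $k$-admissible subspace.

**Lemma A.1:** *If $\delta_k$ is below a small constant, then with probability at least $1-1/(2r_0p)$,*
$$\|\widehat\Sigma-\Sigma\|_{[k]}+\max_{\psi\in\Psi_\ell(R)}\|\widehat G_\psi-G_\psi\|_{[k]}\le C\delta_k .$$

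**Proof:** For a unit vector $\mathbf u$, we have $|\mathbf u^\top\widehat{\mathbf w}|\le\sqrt{Lp}\,|\mathbf u^\top\Sigma^{1/2}\mathbf z|/\|\mathbf z\|$. The uniform law on the sphere of radius $\sqrt p$ has bounded sub-Gaussian norm (Vershynin, 2018, Theorem 3.4.6), and hence so does $\mathbf u^\top\widehat{\mathbf w}$.

Let $\psi$ be a feature or the constant one. The variable $\widehat\psi\,(\mathbf u^\top\widehat{\mathbf w})(\mathbf u'^\top\widehat{\mathbf w})$ has bounded sub-exponential norm. By Bernstein's inequality, its batch average deviates from its mean by more than $C(\sqrt{a/n}+a/n)$ with probability at most $2e^{-a}$.

There are at most $Cq$ features and $(ep/k)^k$ admissible subspaces. The unit sphere of each subspace has a $1/4$-net of size at most $9^{k+r_0}$. A union bound over features and pairs of net points, together with Hoeffding's inequality for $\widehat\psi$, gives with the stated probability, for all $\psi$,
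$$\|(\mathbb E_n-\mathrm E)\widehat\psi\,\widehat{\mathbf w}\widehat{\mathbf w}^\top\|_{[k]}+|(\mathbb E_n-\mathrm E)\widehat\psi|\le C\delta_k .$$

For the bias, let $\chi=\widehat V/V=\|\mathbf w\|^2/p$. Then $\mathrm E(\chi-1)^2=2\operatorname{tr}(\Sigma^2)/p^2\le2L/p$ and $\mathbf w\mathbf w^\top=\chi\widehat{\mathbf w}\widehat{\mathbf w}^\top$. Also $|\widehat\psi-\psi|\le\min(2,R|\log\chi|)\le C|\chi-1|$. By the Cauchy–Schwarz inequality,
$$\|\mathrm E\widehat\psi\,\widehat{\mathbf w}\widehat{\mathbf w}^\top-\mathrm E\psi\,\mathbf w\mathbf w^\top\|+|\mathrm E\widehat\psi-\mathrm E\psi|\le Cp^{-1/2}.$$

This proves the bound for $\widehat\Sigma$ and for the middle factor of $\widehat G_\psi$. Finally, $Q$ and $\widehat Q$ map each admissible subspace into itself. For a unit vector $\mathbf u$ in such a subspace, $\|Q\mathbf u\|\le C$, and the bound for $\widehat\Sigma$ gives $\|(\widehat Q-Q)\mathbf u\|\le C\delta_k$. The bound for $\widehat G_\psi$ follows. ∎

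**Lemma A.2:** *For all $\psi\in\Psi_\ell(R)$ and $\mathbf a\in\mathbb R^p$, we have $\|H_\psi\mathbf a\|\le C\|U^\top\Pi\mathbf a\|$.*

**Proof:** Condition on $(V,\boldsymbol\varepsilon)$ and regard $\psi$ as a function of $\mathbf z$. For a unit vector $\mathbf b$, Gaussian integration by parts gives
$$\mathbf b^\top H_\psi\mathbf a=\mathrm E\{(\mathbf b^\top\Pi\mathbf z)\,\partial_{\Pi\mathbf a}\psi\}.$$
The factor $h_{\mathbf c}$ is constant along $\Pi\mathbf a$ and vanishes unless $V\le e^{R+1}$. So Assumption 2.2(i) gives $|\partial_{\Pi\mathbf a}\psi|\le C(1+\|U^\top\mathbf z\|)^L\|U^\top\Pi\mathbf a\|$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A.3:** *Let $m'=\min(p,m+s)$, and suppose $\|\widehat\Sigma-\Sigma\|_{[m']}\le1/(4L^2)$. Let $\mathbf b$ be supported on $S$. Suppose that every subvector of $\widehat G_\psi\mathbf u-\widehat\Sigma\mathbf b$ of length $m'$ has norm at most $\delta'$. Then step* (iii) *returns $\widehat{\mathbf b}$ with $\|\widehat{\mathbf b}-\mathbf b\|\le n^{-1/2}\|\mathbf b\|+C\delta'$.*

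**Proof:** Put $\gamma=L^{-2}$. For a vector $\mathbf a$, let $\mathcal J$ be the set kept by $\mathrm H_m$. Then
$$\mathrm H_m(\mathbf a)-\mathbf b=(\mathbf a-\mathbf b)_{\mathcal J\cup S}-\mathbf a_{S\setminus\mathcal J}.$$
The last term vanishes if $m=p$. Otherwise, each of its at most $s$ entries is no larger in absolute value than any of the at least $m-s=16L^4s$ entries of $\mathbf a$ on $\mathcal J\setminus S$, where $\mathbf b$ is zero. In both cases,
$$\|\mathrm H_m(\mathbf a)-\mathbf b\|\le(1+\gamma/4)\|(\mathbf a-\mathbf b)_{\mathcal J\cup S}\|.$$

Let $\mathbf d=\widehat{\mathbf b}-\mathbf b$ be the current error, which has at most $m'$ nonzero entries. The vector to be thresholded satisfies
$$\mathbf a-\mathbf b=(I_p-\Sigma/L)\mathbf d+(\Sigma-\widehat\Sigma)\mathbf d/L+(\widehat G_\psi\mathbf u-\widehat\Sigma\mathbf b)/L .$$
Since $\|I_p-\Sigma/L\|\le1-\gamma$, the next error has norm at most
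$$(1+\gamma/4)\{(1-3\gamma/4)\|\mathbf d\|+\delta'\}\le(1-\gamma/2)\|\mathbf d\|+2\delta'.$$
Iterating $\lceil\gamma^{-1}\log n\rceil$ times proves the lemma. ∎

### A.4 Proof of Theorem 4.1

Write $\delta=\delta_s$. In both cases $\delta_1\le\delta\le c$ and $\delta_{m'}\le C\delta$. We show by induction on $\ell\le r$ that RFR produces $\ell$ columns satisfying
$$\|W^\top W-I_\ell\|+\|(I_p-UU^\top)W\|\le C_\ell\delta. \tag{A10}$$
The constant $c$ is chosen last, and the case $\ell=0$ is empty.

At each stage, $A$ is independent of the current batch. We may therefore apply Lemma A.1 conditionally, with $k=1$ and $k=m'$. The total failure probability is at most $1/p$, and we work outside these events.

**Step 1: The procedure continues when $\ell<r$.** Take $\psi$ from Theorem 3.1. In case (a), the definition of $\mathcal D_\psi$ gives
$$\sum_{k\in\mathcal D_\psi}|(G_\psi)_{kk}|\ge\sum_{k\in S}|(G_\psi)_{kk}|-Cs\delta_1\ge\eta/2 .$$
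In case (b) the sum is at least $\eta$, because $\mathcal D_\psi\supset S$.

This sum is at most the nuclear norm of the principal submatrix of $G_\psi$ on $\mathcal D_\psi$, which has rank at most $r_0$. So that submatrix has operator norm at least $\eta/(2r_0)\ge2\tau$. The maximum in step (ii) is thus at least $2\tau-C\delta\ge\tau$.

**Step 2: The new column is accurate.** Let $(\psi,\mathbf u)$ now be the maximizing pair, and put $\mathbf g=H_\psi\Sigma^{1/2}\mathbf u$. Since $|\mathbf u^\top G_\psi\mathbf u|\ge\tau/2$, (A1) gives
$$\tau/(2\sqrt L)\le\|\mathbf g\|\le2\sqrt L,\qquad W^\top\mathbf g=\mathbf 0 .$$

Let $\mathbf a$ be a unit vector with $U^\top\mathbf a=\mathbf 0$. By (A10),
$$\|U^\top\Pi\mathbf a\|\le\|(I_p-\Pi)\mathbf a\|\le\sqrt2\,\|W^\top\mathbf a\|\le C\delta .$$
Lemma A.2 and the symmetry of $H_\psi$ give $|\mathbf a^\top\mathbf g|\le C\delta$. Hence $\|(I_p-UU^\top)\mathbf g\|\le C\delta$.

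Put $\mathbf b=BU^\top\mathbf g$. It is supported on $S$, has bounded norm and satisfies $\Sigma^{1/2}\mathbf b=UU^\top\mathbf g$. Therefore
$$\widehat G_\psi\mathbf u-\widehat\Sigma\mathbf b=(\widehat G_\psi-G_\psi)\mathbf u+\Sigma^{1/2}(I_p-UU^\top)\mathbf g+(\Sigma-\widehat\Sigma)\mathbf b .$$
Each term has norm at most $C\delta$ on any $m'$ coordinates. As $n^{-1/2}\le\delta$, Lemma A.3 gives $\|\Sigma^{1/2}\widehat{\mathbf b}-\mathbf g\|\le C\delta$.

Since $\widehat{\mathbf b}$ has at most $m$ nonzero entries, also $|\widehat{\mathbf b}^\top\widehat\Sigma\widehat{\mathbf b}-\|\mathbf g\|^2|\le C\delta$. The new column of $W$ is thus within $C\delta$ of $\mathbf g/\|\mathbf g\|$. This proves (A10) for $\ell+1$.

**Step 3: The procedure stops at $\ell=r$.** By (A10), the square matrix $U^\top W$ is within $C\delta$ of an orthogonal matrix $O$, and $\|W-UO\|\le C\delta$. Multiplying by $\Sigma^{-1/2}$ gives $\|A-BO\|\le C\delta$.

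If $r=r_0$, no stage remains. Otherwise, $\Pi W=0$ implies $\|\Pi U\|\le C\delta$, so Lemma A.2 gives $\|G_\psi\|\le C\delta$ for every $\psi$. The maximum in step (ii) is then at most $C\delta<\tau$, and RFR stops. This proves (4).

By (4), each row norm of $\widehat B$ is within $C\delta$ of the corresponding row norm of $B$. This proves the screening claim.

**Step 4: Cost.** In case (a), $s^2\le\min(n,p)$, and no $p\times p$ matrix needs to be formed. The residuals and diagonals cost $O(npq)$. The submatrices and their eigenvectors cost $O\{q(ns^2+s^3)\}=O(npq)$. Each iteration of step (iii) costs $O(np)$. ∎

### A.5 Proof of Theorem 5.1

We use the correlation method of Feldman et al. (2017), in the moment-matching form of Diakonikolas et al. (2017).

**Step 1: The alternatives.** Let $l=p_0/2$ and $a=\lfloor p/p_0\rfloor$. A word in $\{1,\ldots,a\}^l$ agrees in at least $m$ places with at most $\binom lm a^{l-m}$ words. Greedy selection therefore gives a set $\mathcal C$ of at least $(a/l)^m\ge(p/p_0^2)^m$ words, any two of which agree in fewer than $m$ places.

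Form $2l$ disjoint blocks of $a$ predictors. For $\sigma\in\mathcal C$, let the first column of $B_\sigma$ equal $l^{-1/2}$ at position $\sigma_i$ of block $i$, for $i\le l$, and zero elsewhere. Define the second column in the same way on blocks $l+1,\ldots,2l$. Then $B_\sigma^\top B_\sigma=I_2$. For $\sigma\neq\sigma'$, we have $B_\sigma^\top B_{\sigma'}=\varrho I_2$ with $0\le\varrho\le2m/p_0$.

**Step 2: Correlations.** Let $\mathrm P_\sigma$ be the law of $(V,\mathbf w,y)$ under $B_\sigma$. Let $\mathrm P_0$ be the law obtained when $B_\sigma^\top\mathbf w$ is replaced, in the definition of $y$, by an independent $\boldsymbol\zeta\sim N(\mathbf 0,I_2)$. With $\varphi$ the standard normal density,
$$Z_\sigma:=\frac{\mathrm{dP}_\sigma}{\mathrm{dP}_0}-1=\frac{\varphi\{y-f(\sqrt VB_\sigma^\top\mathbf w)\}}{\mathrm E_{\boldsymbol\zeta}\,\varphi\{y-f(\sqrt V\boldsymbol\zeta)\}}-1 .$$
For $b,b'\in[0,1]$, we have $\int\varphi(y-b)^2/\varphi(y-b')\,\mathrm dy=e^{(b-b')^2}\le e$. Jensen's inequality then gives $\mathrm E_0Z_\sigma^2\le e-1<2$.

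Under $\mathrm P_0$, the vector $\mathbf w$ is independent of $(V,y)$. Given $(V,y)$, each $Z_\sigma$ is one and the same function, evaluated at $B_\sigma^\top\mathbf w$. This function is orthogonal to all polynomials of degree at most $\kappa$, because $f$ is hidden to that order. Normalized Hermite polynomials of degree $k$ in two $\varrho$-correlated standard normal vectors have correlation $\varrho^k$, and distinct ones are uncorrelated. Hence
$$|\mathrm E_0Z_\sigma Z_{\sigma'}|\le2(2m/p_0)^{\kappa+1}\le\theta^2/2\qquad(\sigma\ne\sigma').$$

**Step 3: Counting.** Fix a query $h$, so that $\mathrm E_0h^2\le1$. Suppose that $|\mathrm E_\sigma h-\mathrm E_0h|=|\mathrm E_0hZ_\sigma|>\theta$ for $k$ words. Summing these with suitable signs and applying the Cauchy–Schwarz inequality gives $k^2\theta^2\le2k+k^2\theta^2/2$. Thus $k\le4/\theta^2$.

Let each query be answered by $\mathrm E_0h$ when that answer is admissible, and by the true mean otherwise. Fix the random seed, and consider the run in which every answer is $\mathrm E_0h$. For all but at most $4K/\theta^2$ words, this is the actual run.

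A word of $\mathcal C$ is determined by its first $m$ letters. So the set returned by that run contains the support of $B_\sigma$ for at most $\{p/(4p_0^2)\}^m\le|\mathcal C|/4$ words. Averaging over the seed and a uniform $\sigma\in\mathcal C$ gives
$$\frac12\le\frac14+\frac{4K}{\theta^2|\mathcal C|}.$$
Therefore $K\ge\theta^2|\mathcal C|/16$, which proves the theorem. ∎
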